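# Simplifying games by reasoning patterns: a direct proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Antos and Pfeffer simplify a Multi-Agent Influence Diagram (MAID) by alternately eliminating decisions that have no reasoning pattern and pruning observations. We give a direct proof of their main theorem, which says that the result is correct and maximal. The original argument rests on a completeness theorem for reasoning patterns and a safety theorem for pruning. Ours assumes only the standard descriptions of d-separation. It shows that the four pattern tests can be replaced, without changing the output, by one question: does the decision have a directed path to a utility of its owner? The proof covers simultaneous deviations at several decisions and makes no assumption about recall.

## 1 INTRODUCTION

Equilibria of large games are expensive to compute, so it pays to shrink a game before solving it. MAIDs [Koller and Milch 2003] allow some of this work to be done on a graph, without looking at probabilities or payoffs. For a single agent, one may discard nodes that lead to no utility [Shachter 1986] and observations that are not requisite [Shachter 1998], and there is a unique minimal reduction [Lauritzen and Nilsson 2001]. For several agents, Milch and Koller [2008] gave a procedure for pruning observations and proved it safe: equilibria of the pruned game are equilibria of the original. Pfeffer and Gal [2007] described four reasoning patterns and proved them complete: under "well-distinguishing" strategies, an agent cares about a decision only if one of the patterns is present.

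Antos and Pfeffer [2008] combined the last two ideas in one algorithm. Their Theorem 3 states that its output is a correct and maximal simplification. Their proof, the only one we know, invokes both the safety theorem and the completeness theorem, and then compares different orders of removal.

This paper proves the theorem without invoking either result, and without well-distinguishing strategies. The main observation is that, once pruning has finished, any directed path from a decision to a utility of its owner yields a reasoning pattern. Maximality follows by a short induction. We are then free to choose the order of removal, and we choose one that eliminates a decision only when it has no such path. An elimination of this kind is plainly harmless. What remains is the safety of pruning, which we prove by averaging, in the tradition of Blackwell's [1964] principle of irrelevant information and its versions for teams [Mahajan and Tatikonda 2015].

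## 2 PRELIMINARIES

A MAID is a directed acyclic graph of chance, decision and utility nodes with finite domains. Utility nodes have no children. Edges into decisions are *information edges*. We write $U_d$ for the set of all utility nodes belonging to the owner of decision $d$. The parents, ancestors and descendants of $v$ are $\mathrm{Pa}(v)$, $\mathrm{An}(v)$ and $\mathrm{De}(v)$; the last two include $v$. Its *family* is $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$. A subscript names the graph when necessary.

Each chance or utility node has a fixed conditional distribution given its parents. A *strategy* supplies such a distribution, called a rule, for each of an agent's decisions. The agent's *payoff* is the expected sum of its utilities. In a *Nash equilibrium*, no agent can raise its payoff by changing any number of its rules.

Paths and walks may cross edges in either direction, and walks may repeat nodes and edges. An interior occurrence of a node is a *collider* if both adjacent edges point into it, and a *non-collider* otherwise. Suppose all non-colliders of a walk lie outside a set $Z$. The walk is *active given $Z$* if its colliders lie in $\mathrm{An}(Z)$, and *$Z$-open* if they lie in $Z$.

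We use one standard fact [Lauritzen et al. 1990; Shachter 1998; Koster 2002]. For disjoint sets $X,Y,Z$, the following are equivalent:

- A path active given $Z$ joins $X$ to $Y$.
- A walk active given $Z$ joins $X$ to $Y$.
- A $Z$-open walk joins $X$ to $Y$.
- A path avoiding $Z$ joins $X$ to $Y$ in the *moral graph* of $\mathrm{An}(X\cup Y\cup Z)$. This is the undirected graph formed by making the family of each node of that set a clique.

In this case $X$ and $Y$ are *d-connected* given $Z$. Otherwise they are *d-separated*.

To state the patterns of Pfeffer and Gal, put
$$Z_G(x,y)=\{y\}\cup\big(\mathrm{Pa}_G(y)\setminus \mathrm{De}_G(x)\big).$$
A path is *decision-free* if it has no decision in its interior.

**Definition 1.** *A decision $d$ of a MAID $G$ has* direct effect *if a decision-free directed path leads from $d$ to $U_d$. The other three reasoning patterns require a decision-free directed path from $d$ to another decision $n$, a directed path from $n$ to $U_d$, and a path $\pi$ from $d$ to $U_n$ of the following kind.*

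- Manipulation: *$\pi$ is directed and avoids $n$.*
- Signaling: *$\pi$ is active given $Z_G(d,n)$ and begins $d\leftarrow\cdots\leftarrow c\to\cdots$, where $c\neq d$ is d-connected to $U_d$ given $Z_G(c,d)$.*
- Revealing-denying: *$\pi$ is active given $Z_G(d,n)$, begins with an edge out of $d$, and has a collider.*

Every pattern contains a directed path from $d$ to $U_d$.

## 3 SIMPLIFYING MAIDs

The algorithm of Antos and Pfeffer starts from a MAID $M$ and applies two moves to the current MAID $G$.

- **Elimination.** Choose a decision with no reasoning pattern, delete its incoming edges, and make it a uniform chance node.
- **Pruning.** Disable all information edges. As long as possible, enable an edge $p\to d$ such that $p$ is d-connected to $U_d$ given $\mathrm{Fa}_G(d)\setminus\{p\}$ in the graph of enabled edges. Delete the edges still disabled, and call the result $\mathrm{prune}(G)$.

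Enabling an edge destroys no d-connection, so $\mathrm{prune}(G)$ does not depend on the order of enabling. The algorithm alternates exhaustive elimination with pruning until neither changes $G$. Section 5 compares this description with the printed pseudocode.

### 3.1 Proof of correctness

**Definition 2.** *A* stage *is a MAID obtained from $M$ by any sequence of moves. For stages $H$ and $G$, write $H\le G$ if every edge of $H$ is an edge of $G$ and every decision of $H$ is a decision of $G$. A stage is* reduced *if pruning leaves it unchanged and each of its decisions $d$ has a directed path to $U_d$.*

**Definition 3.** *A simplification from $G$ to $H$ is* legitimate *if every Nash equilibrium of $H$, extended by uniform rules at the eliminated decisions, is a Nash equilibrium of $G$.*

We start with the only lemma that involves payoffs. It is a form of the safety theorem of Milch and Koller. The idea is to replace each irrelevant observation by a well-chosen function of relevant ones.

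**Lemma 1.** *Let $H$ arise from $G$ by deleting information edges. Suppose that, for each deleted edge $p\to d$, the node $p$ is d-separated in $H$ from $U_d$ given $\mathrm{Fa}_H(d)$. Then the simplification is legitimate.*

*Proof.* Fix an agent, with utility nodes $U$. Fix strategies in $H$ for the other agents, and regard their decisions as chance nodes. It suffices to turn any strategy of our agent in $G$ into one in $H$ without lowering its payoff. Graph notation refers to $H$ unless marked otherwise.

Let $A=\mathrm{An}(U)$. Form a directed graph $\Gamma$ from $H$ by joining any two members of $\mathrm{Fa}(v)$ in both directions, for each $v\in A$. For a decision $d$, let $S_d$ consist of the nodes $x$ such that every directed $\Gamma$-path from $U$ to $x$ meets $\mathrm{Fa}(d)$. Then $\mathrm{Fa}(d)\subseteq S_d$, and
$$y\in S_d\setminus \mathrm{Fa}(d)\ \text{ and }\ x\to y\text{ in }\Gamma\quad\Longrightarrow\quad x\in S_d. \tag{1}$$
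After leaving $A$, a directed $\Gamma$-path follows edges of $H$. So such a path from $U$ to $p$ lies in the moral graph of $\mathrm{An}(U\cup\{p\})$, and the hypothesis gives $\mathrm{Pa}_G(d)\subseteq S_d$. We will maintain the condition that the rule at each decision $d\in A$ reads only variables in $S_d\setminus\{d\}$.

*Variables outside $A$.* The payoff is linear in each conditional distribution, and each is a mixture of functions. We can therefore replace the distributions outside $A$ by functions without lowering the payoff. Substitute these functions repeatedly into the rules in $A$, until those rules read only variables in $A$. The payoff no longer depends on the distributions outside $A$, so we restore the chance nodes there and use uniform rules at the decisions there.

The condition survives. If $d\in A$ and $y\in S_d\setminus A$, then $\mathrm{Fa}(y)\subseteq S_d$ by (1). If $y$ is a decision, this in turn gives $\mathrm{Pa}_G(y)\subseteq S_y\subseteq S_d$. Since $G$ is acyclic, substitution never introduces $d$ itself.

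*Variables inside $A$.* Restrict all graphs and sets to $A$, so that $\Gamma$ is the moral graph of $A$. Every node of $S_d$ is an ancestor of $d$, because its directed paths to $U$ must meet $\mathrm{Fa}(d)$. In particular, rules satisfying our condition create no cycles. Take the decisions in topological order, and suppose that those before $d$ already read only their parents.

Let $C$ be a connected component of $S_d\setminus\mathrm{Fa}(d)$ in $\Gamma$, and let $B$ be its set of outside neighbors. By (1), $B\subseteq\mathrm{Fa}(d)$. Let $T$ be the set of nodes whose families meet $C$. The union of these families is $C\cup B$, so $T\subseteq S_d\setminus\{d\}$. Thus all nodes of $T$, and hence of $C\cup B$, are proper ancestors of $d$.

It follows that the distributions at $T$ involve only the values $x_C,x_B$. Normalize their product as $h(x_B)\,k(x_C\mid x_B)$, where $k$ is a conditional distribution. With $\phi_v$ denoting the current distribution at $v$, the payoff is
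$$\sum_{x}\Big(\sum_{u\in U}x_u\Big)\,h(x_B)\,k(x_C\mid x_B)\prod_{v\in A\setminus T}\phi_v(x).$$
Since $C$ misses $U$, the values $x_C$ occur only in $k$ and in the rules at $d$ and later decisions. By linearity in $k$, some function $x_C=f(x_B)$ does at least as well as $k$. Substitute $f(x_B)$ for $x_C$ in those rules. Now $x_C$ occurs only in $k$, which sums to one. So the new rules do at least as well as the old ones under the original $k$.

Again the condition survives. Suppose the rule at $e$, which is $d$ or a later decision, read a node of $C$. As $e$ is not a proper ancestor of $d$, we have $e\notin T\cup B$. The connected set $C$ therefore misses $\mathrm{Fa}(e)$ and meets $S_e$, and (1) gives $B\subseteq S_e\setminus\{e\}$.

Since $B\subseteq\mathrm{Pa}(d)$, treating every component leaves $d$ reading only its parents. After the last decision we have a strategy in $H$. □

The pruning test conditions on a family that shrinks as the algorithm runs. The next lemma lets us use the original family $W_d=\mathrm{Fa}_M(d)$ throughout.

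**Lemma 2.** *Let $d$ be a decision of a stage $G$. A walk in $G$ starting in $U_d$ is $W_d$-open if and only if it is $\mathrm{Fa}_G(d)$-open. No such open walk visits $W_d\setminus\mathrm{Fa}_G(d)$.*

*Proof.* The two notions agree up to the first visit to $W_d\setminus\mathrm{Fa}_G(d)$. So it suffices to show that no $W_d$-open walk from $U_d$ reaches this set. We use induction on the moves; initially the set is empty.

Moves create no walks, so only a newly lost parent $p$ needs checking. Such a parent is lost when some stage $G$ is pruned. A $W_d$-open walk from $U_d$ to $p$ in $\mathrm{prune}(G)$ would be $\mathrm{Fa}_G(d)$-open by induction. Stopped at its first visit to $p$, it would have caused $p\to d$ to be enabled. □

Consequently, at every stage, the test for enabling $p\to d$ is the same: the enabled edges must contain a $W_d$-open walk from $U_d$ to $p$. A sequence of enablings that is valid in one stage is thus valid in any larger stage, and so
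$$H\le G\quad\Longrightarrow\quad \mathrm{prune}(H)\le\mathrm{prune}(G). \tag{2}$$

We now come to the main observation.

**Lemma 3.** *If $H\le G$ are stages and $H$ is reduced, then every decision of $H$ has a reasoning pattern in $G$.*

*Proof.* We claim that if $x$ is a proper ancestor in $H$ of a decision $y$ of $H$, then $x$ is d-connected in $H$ to $U_y$ given $Z=Z_G(x,y)$.

Take a directed path $x\to\cdots\to p\to y$ in $H$, possibly with $p=x$. Pruning keeps $p\to y$, so $H$ has a $W_y$-open walk from $U_y$ to $p$. Its non-colliders avoid $W_y\supseteq Z$. By Lemma 2, its colliders lie in $\mathrm{Fa}_H(y)\subseteq\mathrm{An}_H(Z)$. Continue the walk backward along the directed path to $x$. The nodes from $p$ to $x$ lie in $\mathrm{An}_H(Z)\setminus Z$, so they cannot block it, whether or not they are colliders. The walk is active, which proves the claim.

Now let $d$ be a decision of $H$, and take a directed path in $H$ from $d$ to $U_d$. If no decision of $G$ lies in its interior, $d$ has direct effect. Otherwise let $n$ be the first one. It has a parent in $H$, so it is still a decision in $H$. The claim gives a path $\pi$ in $H$ from $d$ to $U_n$ that is active given $Z_G(d,n)$. Paths active in $H$ remain active in $G$, and there are three cases.

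- If $\pi$ is directed, it avoids $n\in Z_G(d,n)$. This is manipulation.
- If $\pi$ begins with an edge out of $d$ but is not directed, it has a collider. This is revealing-denying.
- Otherwise $\pi$ begins $d\leftarrow\cdots\leftarrow c\to\cdots$, since utilities have no children. The claim applied to $c$ and $d$ gives signaling. □

**Theorem 1** (Antos and Pfeffer). *The algorithm terminates, and its output $M^\ast$ does not depend on the order of the moves. The simplification is maximal: $M^\ast\le G$ for every stage $G$. It is also correct: passing from $M$ to $M^\ast$ is legitimate.*

*Proof.* Every move that changes the MAID removes an edge or a decision, so the algorithm terminates. Every remaining decision has a pattern, and hence a directed path to a utility of its owner. The output is therefore reduced.

Let $H$ be any reduced stage. We show that $H\le G$ for every stage $G$, by induction on the moves leading to $G$. Certainly $H\le M$. Pruning preserves the inequality by (2). Elimination preserves it by Lemma 3, since a decision with no pattern in $G$ is already a parentless chance node in $H$. Hence there is exactly one reduced stage, $M^\ast$, and it lies below all stages. This proves maximality and order independence.

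For correctness, reach $M^\ast$ by pruning and by eliminating only decisions $d$ with no directed path to $U_d$. These are valid moves, and they can be continued until the stage is reduced. Each pruning is legitimate by Lemma 1, whose hypothesis is supplied by Lemma 2 applied to the pruned stage. Each elimination is legitimate because the owner's payoff does not depend on the rule at $d$, whatever rules are used elsewhere, and the other agents face the same choices and payoffs in both games. A succession of legitimate simplifications is legitimate. □

### 3.2 Algorithm complexity

The order used in the proof gives a procedure with no pattern tests.

---
**Algorithm 1** Simplification by reachability

**Input:** MAID $G$

1. **repeat**
2. &emsp;$G\leftarrow\mathrm{prune}(G)$
3. &emsp;eliminate every decision $d$ with no directed path to $U_d$
4. **until** line 3 eliminates nothing

---

**Theorem 2.** *On a MAID with $N$ nodes, $E$ edges and $D\ge1$ decisions, Algorithm 1 computes $M^\ast$ in time $O(D^2(N+E))$.*

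*Proof.* The enabling test is the same at every stage, so pruning twice is the same as pruning once. The algorithm therefore stops at a reduced stage, which is $M^\ast$, after at most $D+1$ rounds.

To prune, maintain one search for $W_d$-open walks from $U_d$ for each decision $d$. As in Bayes-ball [Shachter 1998], a search state is a node together with a direction of arrival. When the search for $d$ reaches a parent $p$ of $d$, enable $p\to d$ and let every search try this edge from the states it has reached at the two endpoints. Each search handles each node and edge a bounded number of times. Line 3 needs one more search per decision, so a round costs $O(D(N+E))$. □

The bound given by Antos and Pfeffer for computing this output is $O(D^2N^2E)$.

## 4 AN EXAMPLE

The card game of Antos and Pfeffer has a card $J$, decisions $A,B,C$, and utilities $U_A(B)$, $U_B(J,B)$ and $U_C(B,C)$. Its information edges are $J\to A$, $J\to C$, $A\to B$ and $C\to B$.

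With these four edges disabled, an open walk from a utility node reaches only utility nodes and the parents of its starting node. No edge passes the enabling test, so all four are deleted. Decision $A$ then has no path to $U_A$ and is eliminated, while $B$ and $C$ remain. Antos and Pfeffer reach the same diagram by first checking that all four patterns fail at $A$.

## 5 DISCUSSION

The original proof uses a lemma stating that deleting edges never creates a reasoning pattern. This needs qualification, because deletion can also shrink a conditioning set. Take $x\to d\to n$ and $x\to n$, where $d$ and $n$ have different owners whose utilities both have parents $x$ and $n$. Then $d$ has no pattern, but deleting $x\to n$ gives it signaling. Lemma 2 is what controls this effect for the deletions that the algorithm actually makes.

Antos and Pfeffer state that their procedures follow the definitions of Pfeffer and Gal, and we have used those definitions. Three details of the printed pseudocode deserve comment.

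First, it asks that decisions on a path be marked "effective". This is automatic, since a decision becomes a chance node as soon as it loses the mark.

Second, it omits the observing decision from the conditioning sets. For pruning, the proof of their Theorem 3 includes it. For the patterns it must be included, since otherwise revealing-denying could never hold and the algorithm would be incorrect. For instance, let $d$ control whether $n$ sees a fair bit or a blank, and pay both agents 1 when $n$ guesses the bit. The only pattern at $d$ is revealing-denying. Against a best reply, uniform play at $d$ earns $3/4$, whereas always revealing earns 1.

Third, the printed signaling test lets the path to $U_n$ start at any ancestor of $d$. Taking $d$ itself shows that it accepts every instance of signaling in Definition 1. Our proof covers this variant too: it applies to any test that accepts the patterns of Definition 1 and accepts only decisions with a directed path to $U_d$.

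## 6 CONCLUSION & FUTURE WORK

The output of the Antos–Pfeffer algorithm is the unique reduced stage. This gives maximality at once, and it reduces correctness to the safety of pruning. The four patterns remain useful for explaining why a decision matters, but the simplification can be computed and justified without searching for them. A natural next question is how far the averaging argument extends to irrelevance that comes from the numerical parameters and is invisible in the graph.

## References

D. Antos and A. Pfeffer (2008). Identifying reasoning patterns in games. *UAI*. arXiv:1206.3235.

D. Blackwell (1964). Memoryless strategies in finite-stage dynamic programming. *Annals of Mathematical Statistics* 35.

D. Koller and B. Milch (2003). Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior* 45(1), 181–221.

J. T. A. Koster (2002). Marginalizing and conditioning in graphical models. *Bernoulli* 8(6).

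S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer (1990). Independence properties of directed Markov fields. *Networks* 20.

S. L. Lauritzen and D. Nilsson (2001). Representing and solving decision problems with limited information. *Management Science* 47.

A. Mahajan and S. Tatikonda (2015). An algorithmic approach to identify irrelevant information in sequential teams. *Automatica* 61.

B. Milch and D. Koller (2008). Ignorable information in multi-agent scenarios. Technical Report MIT-CSAIL-TR-2008-029.

A. Pfeffer and Y. Gal (2007). On the reasoning patterns of agents in games. *AAAI*, 102–109.

R. D. Shachter (1986). Evaluating influence diagrams. *Operations Research* 34.

R. D. Shachter (1998). Bayes-ball: the rational pastime. *UAI*.
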